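\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Penalized Gradient Descent for the Matrix Square Root and Other Complex Polynomial Equations:\\ Convergence for Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares iterations for $X^2=A$ when $A$ is a general complex matrix and the starting point is unrelated to $A$. The gradient flow of the residual can then escape to infinity. We prove that a small quadratic penalty prevents this without creating false minimizers, and that the same is true for every complex polynomial system whose Jacobian has full row rank at some point. Precisely, suppose that the center of the penalty is generic, and that either the right-hand side or a Hermitian weight on the equations is generic. Then the residual at all local minimizers tends to zero with the penalty. As a consequence, for every $A$ with distinct nonzero eigenvalues, and for generic weight and center, an inverse-free gradient iteration converges to an exact square root from almost every point of any prescribed ball, provided the penalty and the step are small enough. For generic $A$ and center no weight is needed. Analogous results hold for matrix polynomial and Riccati equations. We give no bound on the admissible penalty or on the number of iterations.
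\end{abstract}

\section{Introduction}\label{sec:1}

Let $A\in\C^{n\times n}$. This paper concerns the computation of a solution $X\in\C^{n\times n}$ of
\begin{equation}\label{problem}
X^2=A
\end{equation}
by local descent on the residual. We do not assume that $A$ is definite or normal, or that the starting point commutes with $A$. Square roots enter the computation of sign functions, polar decompositions and matrix means \cite{Higham}, and \eqref{problem} is the simplest quadratic matrix equation.

The standard direct method uses the Schur form; see \cite{Higham}, and \cite{GKS} for a recent mixed precision version. Among iterative methods, the oldest is Newton's iteration
\begin{equation}\label{newton}
X_{k+1}=\tfrac12(X_k+X_k^{-1}A).
\end{equation}
Its convergence theory, like that of its Pad\'e and Zolotarev relatives \cite{Gawlik,Higham}, needs a starting point that commutes with $A$. Sra \cite{Sra} gave a fixed point iteration that is a contraction on positive definite matrices. For positive definite $A$, Oviedo, Lara and Dalmau \cite{OLD} proposed the cheaper schemes
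\begin{align}
X_{k+1}&=(A+\mu X_k)(X_k+\mu I)^{-1},\label{fpm1}\\
X_{k+1}&=(X_k^\top X_k+\mu I)^{-1}(X_k^\top A+\mu X_k),\label{fpm2}
\end{align}
with a scaling parameter $\mu>0$. They state global convergence of \eqref{fpm1} for all $\mu$. This needs a further hypothesis, such as $X_0A=AX_0$ (Example~\ref{ex:fpm}). The scheme \eqref{fpm2}, which they study only numerically, is a penalized least-squares step, and it is our starting point.

Another approach is gradient descent on
\begin{equation}\label{ls}
\tfrac12\|X^2-A\|_F^2 .
\end{equation}
Jain, Jin, Kakade and Netrapalli \cite{JJKN} proved global convergence, with an explicit rate, when both $A$ and $X_0$ are positive definite. Outside that cone there are two difficulties. First, a local minimizer of a residual need not be a solution; Kim \cite{Kim} raises this question for general quadratic matrix equations. False minimizers have been excluded for particular structures, such as matrix products \cite{LvB,LKB} and the eigenvector residual \cite{Shen}. Second, excluding them does not give convergence, because the sublevel sets of \eqref{ls} are unbounded. A descent path can go to infinity with its residual bounded away from zero (Example~\ref{ex:escape}). A penalty on the size of $X$ keeps the path bounded, but it may replace the escape by a false minimizer of large norm.

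In this paper we show that over the complex numbers, and for generic data, neither difficulty survives a small penalty. The proof uses nothing about \eqref{problem} except that it is a polynomial system $F(x)=a$ whose Jacobian has full row rank somewhere. For any such system we consider
\[
\tfrac12(F(x)-a)^*W(F(x)-a)+\tfrac\gamma2\|x-z\|^2 ,
\]
where $W$ is Hermitian positive definite. If $(a,z)$ is generic, or if $a$ is arbitrary and $(W,z)$ is generic, the residual at \emph{all} local minimizers tends to zero as $\gamma\to0$ (Theorem~\ref{thm:main}). The map $F$ is not assumed to be generic, proper or open. For small enough penalty and step, we deduce convergence of two gradient iterations from almost every starting point in a given ball (Theorem~\ref{thm:conv}). To our knowledge, this is the first such guarantee for a gradient method applied to \eqref{problem} with a general nonnormal $A$.

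Two earlier results are close to ours. Qi, Micha{\l}ek and Lim \cite{QML} proved that best approximations from complex algebraic models exist for almost every target, although this fails over the reals. Their result concerns global minimizers, whereas a descent method requires control of all local ones. Hirsch and Smale \cite{HS} and Shub and Smale \cite{SS} obtained convergence from generic starting points with methods built on Newton directions, which require linear solves with the Jacobian. The curvature identity in Lemma~\ref{lem:curv} is the classical one of Andreotti and Frankel \cite{AF}. What we add is its use along curves of minimizers that depend on the data.

Section~\ref{sec:2} derives the two iterations, and Section~\ref{sec:3} contains their analysis. Section~\ref{sec:4} gives exact examples that show the role of the hypotheses. Section~\ref{sec:5} concludes.

\section{Two fixed point methods}\label{sec:2}

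The step \eqref{fpm2} minimizes $\|X_kY-A\|_F^2+\mu\|Y-X_k\|_F^2$ over $Y$. We keep its two ingredients, a least-squares residual and a quadratic penalty. However, we vary both factors of $X^2$, and we fix the center of the penalty at a matrix $Z$. Put $R=X^2-A$. The stationary points of $\frac12\|R\|_F^2+\frac\gamma2\|X-Z\|_F^2$ satisfy
\[
X^*R+RX^*+\gamma(X-Z)=0 .
\]
Adding $\mu X$ to both sides, as in \cite{OLD}, gives the first method:
\begin{equation}\label{gm1}
X_{k+1}=X_k-\tfrac1\mu\big[X_k^*R_k+R_kX_k^*+\gamma(X_k-Z)\big].
\end{equation}
Its fixed points are in general not exact roots, because of the penalty. To remove this bias we multiply the penalty by the squared residual, and minimize $\frac12\|R\|_F^2(1+\gamma\|X-Z\|_F^2)$. This gives the second method, Algorithm~\ref{alg}. Both methods use three matrix products per step and no inverse.

\begin{algorithm}[H]
\caption{Penalized gradient method for the square root}\label{alg}
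\begin{algorithmic}[1]
\REQUIRE $A,Z,X_0\in\C^{n\times n}$, $\gamma>0$, $\mu>0$.
\FOR{$k=0,1,2,\dots$}
\STATE $R_k=X_k^2-A$, \quad $D_k=X_k-Z$;
\STATE $X_{k+1}=X_k-\frac1\mu\big[(1+\gamma\|D_k\|_F^2)(X_k^*R_k+R_kX_k^*)+\gamma\|R_k\|_F^2\,D_k\big]$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We analyze both methods for a general system. Let $F:\C^M\to\C^N$ be a nonconstant polynomial map. Let $a\in\C^N$, $z\in\C^M$, and let $W\in\C^{N\times N}$ be Hermitian positive definite. Write $r=F(x)-a$ and $L=F'(x)$, and define
\begin{equation}\label{obj}
f_\gamma(x)=\tfrac12r^*Wr+\tfrac\gamma2\|x-z\|^2,\qquad
\psi_\gamma(x)=\tfrac12r^*Wr\,\big(1+\gamma\|x-z\|^2\big).
\end{equation}
Gradients and Hessians refer to the real inner product $\langle x,y\rangle=\re x^*y$. The two methods are
\begin{align}
x_{k+1}&=x_k-\mu^{-1}\nabla f_\gamma(x_k),\label{G1}\\
x_{k+1}&=x_k-\mu^{-1}\nabla\psi_\gamma(x_k).\label{G2}
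\end{align}

\begin{remark}
For $F(X)=X^2$ and $W=I$, these are \eqref{gm1} and Algorithm~\ref{alg}. A general weight acts on the $n^2$ entries of $R_k$, and applying it costs $O(n^4)$ operations.
\end{remark}

\section{Convergence analysis}\label{sec:3}

We call $F$ \emph{dominant} if $F'(x)$ has rank $N$ for some $x$. A property holds for \emph{generic} data if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the data. In particular it then holds almost everywhere. A \emph{second-order point} of a function is a critical point with positive semidefinite Hessian. Every local minimizer is one. Let $\M_\gamma$ be the set of second-order points of $f_\gamma$. It is nonempty for $\gamma>0$, since $f_\gamma$ is coercive.

We use the following standard facts on semialgebraic sets \cite{BCR,vdD}.
\begin{itemize}
\item Sets defined by polynomial inequalities and quantifiers are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
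\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function satisfies a nonzero polynomial equation, and it is continuous outside the zero set of a nonzero polynomial. A bounded one on $(0,1)$ has a limit at $0$.
\end{itemize}

The first lemma is the only place where we need $F$ to be holomorphic.

\begin{lemma}\label{lem:curv}
Let $x\in\M_\gamma$, let $H$ be the Hessian of $f_\gamma$ at $x$, and put $P=L^*WL+\gamma I$. Then
\begin{equation}\label{opt}
L^*Wr=-\gamma(x-z),\qquad 0\preceq H\preceq 2P .
\end{equation}
\end{lemma}

\begin{proof}
The equation says that the gradient vanishes. For $e\in\C^M$,
\[
\langle e,He\rangle=e^*Pe+\re\big(r^*W F''(x)[e,e]\big).
\]
The last term changes sign when $e$ is replaced by $ie$. Hence $\langle e,He\rangle+\langle ie,H(ie)\rangle=2e^*Pe$, and both terms on the left are nonnegative.
\end{proof}

The second lemma is Puiseux's theorem with parameters (see \cite{Paw}). We include the short proof.

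\begin{lemma}\label{lem:puiseux}
Let $U\subset\R^s$ be an open ball and let $g:U\times(0,1)\to\R^k$ be semialgebraic. There are an open ball $U'\subset U$, a number $\zeta_0>0$, integers $d\ge1$ and $j\ge0$, and an analytic map $h$ on $U'\times(-\zeta_0,\zeta_0)$ such that
\[
g(u,\zeta^d)=\zeta^{-j}h(u,\zeta)\qquad(u\in U',\ 0<\zeta<\zeta_0).
\]
If $j>0$, then $h(u,0)\neq0$ for all $u\in U'$.
\end{lemma}

\begin{proof}
Each component $g_l(u,\gamma)$ is a root of a nonzero squarefree polynomial $q_l(u,\gamma,t)$ in $t$. Let $\Delta(u,\gamma)\not\equiv0$ be the product of the leading coefficients and the discriminants of the $q_l$, and of a polynomial outside whose zero set $g$ is continuous. Write $\Delta=\gamma^b\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$. Choose $u_0\in U$ and a complex polydisc about $(u_0,0)$ on which $\Delta_1\ne0$.

Over the part of this polydisc where $\gamma\neq0$, the roots of each $q_l$ form a finite unramified covering. The fundamental group of this part is $\mathbb Z$, so the roots become single-valued holomorphic functions after a substitution $\gamma=\zeta^d$. They are locally $O(|\gamma|^{-b})$, and hence meromorphic along $\zeta=0$. By continuity, $g_l$ coincides with one of them for real $u$ near $u_0$ and small $\zeta>0$.

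Take the least $j\ge0$ for which $h=\zeta^jg(u,\zeta^d)$ extends holomorphically. If $j>0$, then $h(\cdot,0)\not\equiv0$, and we choose $U'$ to avoid its zeros.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $F:\C^M\to\C^N$ be a nonconstant polynomial map.
\begin{itemize}
\item[(a)] Fix $W$. For generic $(a,z)$, the sets $\M_\gamma$ stay bounded as $\gamma\to0^+$, and at each of their limit points the rank of $F'$ equals $\max_x\operatorname{rank}F'(x)$.
\item[(b)] Let $F$ be dominant and fix any $a$. For generic $(W,z)$,
\begin{equation}\label{R}
\lim_{\gamma\to0^+}\ \sup_{x\in\M_\gamma}\|F(x)-a\|=0 .
\end{equation}
\end{itemize}
If $F$ is dominant, then \eqref{R} also holds for generic $(a,z)$ in case (a), and the supremum is $O(\gamma)$.
\end{theorem}

\begin{proof}
Let $u=(a,z)$ in case (a) and $u=(W,z)$ in case (b). In both cases $u$ ranges over an open semialgebraic subset of a real vector space. Let $m(x)$ be the sum of the squared moduli of the minors of $F'(x)$ of order $\max_x\operatorname{rank}F'(x)$. The set $\{m=0\}$ has empty interior.

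\medskip\noindent\emph{Step 1: a family of bad minimizers.}
Define
\[
\beta=\frac{m(x)}{(1+m(x))(1+\|x\|^2)}\quad\text{in case (a)},\qquad
\beta=\frac1{1+\|r\|^2}\quad\text{in case (b)},
\]
and put $\ell(u)=\lim_{\gamma\to0^+}\inf_{x\in\M_\gamma}\beta$. Assertion (a) holds at $u$ if $\ell(u)>0$, and (b) holds if $\ell(u)=1$. The set of the remaining $u$ is semialgebraic, so it suffices to show that it has empty interior.

Suppose that it contains a ball $U$. Select semialgebraically a point $x=x(u,\gamma)\in\M_\gamma$ at which $\beta\le\inf_{\M_\gamma}\beta+\gamma$. Then for every $u\in U$, as $\gamma\to0^+$,
\begin{equation}\label{bad}
\beta\to0\quad\text{in case (a)},\qquad \liminf\|r\|>0\quad\text{in case (b)}.
\end{equation}
Apply Lemma~\ref{lem:puiseux} to $x-z$. After shrinking $U$,
\begin{equation}\label{expand}
x-z=\zeta^{-j}h(u,\zeta),\qquad\gamma=\zeta^d ,
\end{equation}
with $h$ analytic up to and including $\zeta=0$.

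We differentiate the equation in \eqref{opt}. A variation $(\dot a,\dot W,\dot z)$ of the data produces a variation $\dot x$, and
\begin{equation}\label{var}
H\dot x=L^*(W\dot a-\dot Wr)+\gamma\dot z,\qquad H\,\partial_\gamma x=-(x-z).
\end{equation}
Here $\dot W=0$ in case (a) and $\dot a=0$ in case (b). Since $\dot z$ is arbitrary, $H$ is invertible, and so $H\succ0$. We show that both $j>0$ and $j=0$ are impossible.

\medskip\noindent\emph{Step 2: the minimizers do not escape.}
Suppose that $j>0$, and put $p=j/d$. Let $v(u,\gamma)=f_\gamma(x(u,\gamma))\ge0$. Since $x$ is a critical point,
\begin{equation}\label{env}
\partial_\gamma v=\tfrac12\|x-z\|^2,\qquad
\nabla_av=-Wr\ \ \text{in case (a)},\qquad
\nabla_Wv=\tfrac12rr^*\ \ \text{in case (b)} .
\end{equation}
Fix $u$ and let $\gamma\to0^+$. The function $v$ is nonnegative and increasing in $\gamma$. Therefore $r$ stays bounded, and $\|x-z\|^2$ is integrable in $\gamma$ near $0$. By \eqref{expand}, $\|x-z\|^2$ is asymptotic to a positive multiple of $\gamma^{-2p}$. Hence
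\begin{equation}\label{half}
0<p<\tfrac12,\qquad \eta:=\gamma\|x-z\|^2\to0 .
\end{equation}
We test \eqref{opt} in the direction $e=\gamma\,\partial_\gamma x$. By \eqref{expand}, $e=-p(x-z)+o(\|x-z\|)$. With \eqref{var} this gives
\begin{equation}\label{test}
\langle e,He\rangle=-\gamma\langle e,x-z\rangle=(p+o(1))\eta,\qquad
\gamma\|e\|^2=(p^2+o(1))\eta .
\end{equation}

We claim that $Le=\gamma\,\partial_\gamma r$ is $O(\eta)$. By equality of mixed derivatives and \eqref{expand},
\[
\gamma\,\partial_\gamma\nabla_uv=\tfrac\gamma2\nabla_u\|x-z\|^2=\tfrac\gamma2\zeta^{-2j}\nabla_u\|h\|^2=O(\eta).
\]
In case (a), \eqref{env} now gives $WLe=O(\eta)$. In case (b) it gives $(Le)r^*+r(Le)^*=O(\eta)$. Multiply this on the right by $Wr$. By \eqref{opt},
\[
(Le)^*Wr=-\gamma\,e^*(x-z)=O(\eta),
\]
so $(r^*Wr)Le=O(\eta)$. By \eqref{bad}, $r^*Wr$ is bounded away from zero. This proves the claim.

It follows that $e^*Pe=O(\eta^2)+\gamma\|e\|^2=(p^2+o(1))\eta$. The inequality $H\preceq2P$ and \eqref{test} then yield $p\le2p^2$. This contradicts \eqref{half}.

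\medskip\noindent\emph{Step 3: the minimizers do not approach singular points.}
Suppose that $j=0$. Then $x(u,\gamma)$ tends to the analytic map $\bar x(u)=z+h(u,0)$, and $\partial_ux\to\partial_u\bar x$. We have
\begin{equation}\label{sing}
m(\bar x(u))=0\qquad\text{for all }u\in U .
\end{equation}
In case (a) this follows from \eqref{bad}. In case (b), the limit of \eqref{opt} is $L^*Wr=0$ with $r\neq0$, so $F'(\bar x(u))$ has rank less than $N$.

Fix $u$. For each $e\in\C^M$ we construct a variation $\Lambda e$ of the data for which the first right-hand side in \eqref{var} equals $Pe$. In case (a), take $\dot a=Le$ and $\dot z=e$. In case (b), put
\[
\theta=\frac{\im(r^*WLe)}{r^*Wr},\qquad w=WLe-i\theta Wr ,
\]
so that $r^*w$ is real, and take
\[
\dot W=-\frac{wr^*+rw^*}{\|r\|^2}+\frac{r^*w}{\|r\|^4}\,rr^*,\qquad
\dot z=e-i\theta(x-z).
\]
Then $\dot W$ is Hermitian and $\dot Wr=-w$. By \eqref{opt}, $L^*w=L^*WLe+i\theta\gamma(x-z)$, and so $L^*w+\gamma\dot z=Pe$.

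In both cases $\Lambda$ is real-linear and has a limit $\bar\Lambda$ as $\gamma\to0^+$. In case (b) this uses \eqref{bad}. By \eqref{var},
\[
(\partial_ux)\,\Lambda=H^{-1}P .
\]
Since $0\prec H\preceq2P$, the determinant of this operator on $\C^M\cong\R^{2M}$ is at least $4^{-M}$. The same bound holds for the limit $(\partial_u\bar x)\bar\Lambda$. Thus $\partial_u\bar x$ is surjective, and $\bar x(U)$ has nonempty interior. This contradicts \eqref{sing}, and proves (a) and (b).

\medskip
Finally, let $F$ be dominant in case (a). For small $\gamma$, the sets $\M_\gamma$ are uniformly bounded, and on them the $N$th singular value of $L$ is bounded away from zero. Then \eqref{opt} gives $\|r\|=O(\gamma)$.
\end{proof}

The theorem also settles the question of false minimizers when there is no penalty.

\begin{corollary}\label{cor:local}
Let $F$ be dominant. For fixed $W$ and generic $a$, and also for fixed $a$ and generic $W$, every local minimizer of $f_0=\frac12r^*Wr$ solves $F(x)=a$.
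\end{corollary}

\begin{proof}
For such data, \eqref{R} holds for a dense set of centers $z$. Let $\hat x$ minimize $f_0$ on the closed ball of radius $\delta$ about $\hat x$, and take such a center with $\|z-\hat x\|<\delta/2$. For every $\gamma>0$, the function $f_\gamma$ is larger on the boundary of the ball than at $\hat x$. So it has a local minimizer $x_\gamma$ inside the ball. Then $f_0(\hat x)\le f_0(x_\gamma)$, and $f_0(x_\gamma)\to0$ by \eqref{R}.
\end{proof}

We turn to the iterations. The next lemma combines two known results.

\begin{lemma}\label{lem:gd}
Let $\phi$ be a coercive real polynomial and let $\rho>0$. There is $\mu_0$ such that, for every $\mu>\mu_0$ and almost every $x_0$ with $\|x_0\|\le\rho$, the iteration $x_{k+1}=x_k-\mu^{-1}\nabla\phi(x_k)$ converges to a second-order point $\hat x$ with $\phi(\hat x)\le\phi(x_0)$. If the Hessian at $\hat x$ is positive definite, the convergence is eventually linear.
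\end{lemma}

\begin{proof}
Let $K$ be a sublevel set of $\phi$ that contains the ball. It is compact. Let $\tilde\phi$ be smooth, compactly supported, and equal to $\phi$ within distance $1$ of $K$. Take $\mu_0$ larger than $\sup\|\nabla^2\tilde\phi\|$ and $\sup_K\|\nabla\phi\|$. By Taylor's theorem, the iterates stay in $K$ and
\[
\phi(x_k)-\phi(x_{k+1})\ge\tfrac12\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\| .
\]
For an analytic function, a bounded sequence of gradient steps with this property converges \cite{AMA}. The limit is a critical point, because the step size is constant.

For a $C^2$ function whose Hessian is uniformly smaller than $\mu$ in norm, the starting points from which the iteration converges to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee,PP}. We apply this to $\tilde\phi$. The last assertion holds because then $\|I-\mu^{-1}\nabla^2\phi(\hat x)\|<1$.
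\end{proof}

When $M=N$, call $a$ a \emph{simple value} of $F$ if $F'$ is nonsingular at every solution of $F(x)=a$, and $\|F(x)-a\|$ is bounded away from zero outside a compact set. If $F$ is dominant, a generic $a$ is simple. Indeed, the critical values, and the values at which $F$ is not proper \cite{Jel}, lie in a proper algebraic subset.

\begin{theorem}\label{thm:conv}
Let $F$ be dominant, and let $(a,W,z)$ satisfy \eqref{R}. By Theorem~\ref{thm:main}, this holds for generic $(a,z)$ when $W$ is fixed, and for generic $(W,z)$ when $a$ is fixed. Let $\rho,\epsilon>0$. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0)$, all sufficiently large $\mu$, and almost every $x_0$ with $\|x_0\|\le\rho$, the following hold.
\begin{itemize}
\item[(i)] The iteration \eqref{G1} converges to a point $\hat x$ with $\|F(\hat x)-a\|\le\epsilon$.
\item[(ii)] If $M=N$ and $a$ is a simple value, the iteration \eqref{G2} converges, eventually linearly, to an exact solution of $F(x)=a$.
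\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:gd} and \eqref{R}.

For (ii), note that $\psi_\gamma$ is coercive because $a$ is simple. For the same reason there are $\delta,\sigma>0$ such that $\Omega=\{x:\|r\|\le\delta\}$ is compact and $\|L^*Wr\|\ge\sigma\|r\|$ on $\Omega$. Let $\gamma\le1$ and put $c=\max_{\|x\|\le\rho}\psi_1(x)$. By Lemma~\ref{lem:gd}, for large $\mu$ and almost every $x_0$, the limit $\hat x$ is a second-order point of $\psi_\gamma$ with $\psi_\gamma(\hat x)\le c$.

Suppose that $r(\hat x)\ne0$. Write $\alpha=r^*Wr$ and $\omega=1+\gamma\|x-z\|^2$, and let $\hat\alpha,\hat\omega$ be their values at $\hat x$. By the inequality of the arithmetic and geometric means,
\[
\frac{\alpha}{\hat\alpha}+\frac{\omega}{\hat\omega}\ \ge\ 2\sqrt{\psi_\gamma(x)/\psi_\gamma(\hat x)},
\]
with equality at $\hat x$. The right side is smooth near $\hat x$ and has a second-order point there, so the left side has one too. Up to an additive constant, the left side is $(2/\hat\alpha)f_{\tilde\gamma}$, where
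\[
\tilde\gamma=\gamma\hat\alpha/\hat\omega\in(0,2c\gamma].
\]
Thus $\hat x\in\M_{\tilde\gamma}$. By \eqref{R}, $\hat x\in\Omega$ once $\gamma$ is below a threshold that does not depend on $x_0$ or $\mu$. Now \eqref{opt} gives
\[
\sigma\|r(\hat x)\|\le\tilde\gamma\|\hat x-z\|\le\gamma\,\|W\|\,\delta\,\|r(\hat x)\|\max_{x\in\Omega}\|x-z\| ,
\]
which is impossible for small $\gamma$. Hence $r(\hat x)=0$. The Hessian of $\psi_\gamma$ at $\hat x$ is then $\hat\omega L^*WL\succ0$, so the convergence is eventually linear.
\end{proof}

\begin{corollary}\label{cor:sqrt}
Let $F(X)=X^2$ and $\rho,\epsilon>0$. The following hold for all sufficiently small $\gamma>0$, all $\mu$ that are then sufficiently large, and almost every complex $X_0$ with $\|X_0\|_F\le\rho$.
\begin{itemize}
\item[(i)] For generic $(A,Z)$, Algorithm~\ref{alg} converges, eventually linearly, to a square root of $A$.
\item[(ii)] For every $A$ with distinct nonzero eigenvalues, and generic $(W,Z)$, so does its weighted version \eqref{G2}.
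\item[(iii)] For every $A$, and generic $(W,Z)$, the iteration \eqref{G1} converges to a matrix $X$ with $\|X^2-A\|_F\le\epsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
The map $F$ is dominant because $F'(I)E=2E$. By Theorem~\ref{thm:conv}, it remains to check that a matrix $A$ with distinct nonzero eigenvalues is a simple value. The square roots of a matrix $B$ near $A$ are $\sum_l\pm\lambda_l^{1/2}\Pi_l$, where $\lambda_l$ and $\Pi_l$ are the eigenvalues and spectral projectors of $B$. These roots are bounded uniformly in $B$. If $X^2=A$ and $X$ has eigenvalues $\xi_l$, then $F'(X)$ has the eigenvalues $\xi_k+\xi_l$. They are nonzero because the $\xi_l^2$ are distinct and nonzero.
\end{proof}

\begin{remark}
Real matrices form a null set, so part (i) makes no claim about them. For these one can use (ii), or apply (i) to a small random complex perturbation of $A$.
\end{remark}

\begin{remark}
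The map $F(X)=C_1X+\dots+C_dX^d$ is dominant if $C_d$ is nonsingular, as one sees by differentiating at $tI$ for large $t$. The Riccati map $F(X)=XCX+DX+XE$ is dominant if $D$ and $-E$ have no common eigenvalue, as one sees by differentiating at $0$. For all such coefficients and a generic constant term, every local minimizer of the Frobenius residual is therefore a solution. If the center is also generic, Theorem~\ref{thm:conv}(ii) applies with $W=I$. This answers the question in \cite{Kim} for a nonsingular leading coefficient and a generic constant term.
\end{remark}

\section{Examples}\label{sec:4}

The examples in this section are exact, and all have $W=I$. The first shows that escape to infinity does occur for \eqref{ls}, and that complex arithmetic is essential.

\begin{example}\label{ex:escape}
Let
\[
A=\begin{pmatrix}1&1\\-1/4&1\end{pmatrix},\qquad X_0=\begin{pmatrix}1/4&2\\1/2&1/4\end{pmatrix}.
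\]
The eigenvalues of $A$ are $1\pm i/2$, so $A$ has a real square root. Let $\mathcal C$ be the set of real $X$ with $\det X\le0$ and $\|X^2-A\|_F\le0.6$. It contains $X_0$, whose residual is less than $0.51$. Since $\sigma_{\min}(A)\ge|\det A|/\|A\|_F=5/7$, every $X\in\mathcal C$ is nonsingular. The gradient flow of \eqref{ls} from $X_0$ therefore stays in $\mathcal C$.

Matrices in $\mathcal C$ have real eigenvalues, and so do their squares. Hence the residual is bounded away from zero on $\mathcal C$. At a critical point in $\mathcal C$, the derivative $E\mapsto XE+EX$ would be singular. This forces $\operatorname{tr}X=0$, so that $X^2$ is scalar and $\|X^2-A\|_F\ge1$, a contradiction. The closed set $\mathcal C$ thus has no critical point, and the trajectory is unbounded.

Now take any real $Z$ and a small $\gamma>0$. The minimizer of $f_\gamma$ on $\mathcal C$ has residual less than $0.6$, so it is a local minimizer among real matrices. Its residual does not tend to zero with $\gamma$. The same holds for all nearby real $A$, so Theorem~\ref{thm:main} fails over $\R$. For generic complex data, the theorem says that all such points have a direction of negative curvature.
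\end{example}

\begin{example}
The center must be generic. For $F(x)=x^3$ and $z=0$,
\[
f_\gamma(x)=\tfrac12|a|^2+\tfrac\gamma2|x|^2+O(|x|^3).
\]
So $x=0$ is a strict local minimizer for every $a$ and every $\gamma>0$.
\end{example}

\begin{example}
One of $a$ and $W$ must be generic. Let $F(x)=(x_1-x_1^2,\ x_1^2x_2)$ and $a=(0,1)$. The system has the nonsingular solution $(1,1)$. However,
\[
\|F(x)-a\|^2\ge1+|x_1|^2\big(|1-x_1|^2-2|x_2|\big),
\]
so every point $(0,x_2)$ with $|x_2|<\frac12$ is a local minimizer with residual $1$. By the proof of Corollary~\ref{cor:local}, \eqref{R} fails for an open set of centers.
\end{example}

\begin{example}\label{ex:fpm}
Let $X_*=A^{1/2}$. The iteration \eqref{fpm1} satisfies
\[
X_{k+1}\pm X_*=(\mu I\pm X_*)(X_k\pm X_*)(X_k+\mu I)^{-1}.
\]
So $T_k=(X_k-X_*)(X_k+X_*)^{-1}$ obeys $T_{k+1}=(\mu I-X_*)T_k(\mu I+X_*)^{-1}$. For $A=\operatorname{diag}(4,36)$ and $\mu=1$, each step multiplies the $(2,1)$ entry of $T_k$ by $-5/3$. Hence \eqref{fpm1} does not converge to $X_*$ from any positive definite $X_0$ that is not diagonal.
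\end{example}

\section{Conclusion}\label{sec:5}

Global convergence of least-squares iterations for the square root does not depend on definiteness or commutativity. Over the complex numbers, a small penalty with a generic center leaves only minimizers of small residual, provided the right-hand side or the weight is generic. This holds for every dominant polynomial system. For the square root it gives an inverse-free iteration that converges to an exact root of a generic matrix from almost every point of a given ball, once the penalty and the step are small enough.

The results are qualitative. We have no estimate of $\gamma_0$ and no global rate like that of \cite{JJKN}, and we do not claim that these methods compete with the Schur method. We also have not proved that the penalty can be omitted. It remains open whether, for generic $A$, the divergent trajectories of the unpenalized gradient flow form a null set of $\C^{n\times n}$.

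\end{document}
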